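\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{Undecidability of Infinite-Horizon Mean-Field Linear-Quadratic Zero-Sum Games with Three Correlated Common Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinite-horizon mean-field linear-quadratic zero-sum games lead to two coupled algebraic Riccati equations, for which Wang has proposed a monotone iteration and solvability criteria. We study how far such results extend when the expectation in the coefficients is replaced by conditional expectations given several, possibly correlated, Brownian common noises. If the conditional expectations commute, the Riccati equations still close into a finite system. If two of them do not, the value can be transcendental. For three explicit noises and a fixed state dimension, no algorithm decides whether the Riccati equations have an asymptotically stabilizing solution, whether the maximizer can force an unbounded payoff, or whether the iteration converges. For games without diffusion coefficients we locate the boundary exactly: given a pattern of inclusions among the noises, solvability is decidable if and only if each noise is incomparable with at most one other.
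\end{abstract}

\section{Introduction}

The linear-quadratic (LQ) theory of mean-field stochastic differential equations rests on splitting the state into its mean and its fluctuation. The splitting turns a zero-sum game into two coupled Riccati equations; see \cite{SWW} for a finite horizon and \cite{LSY} for an infinite one. It also works for the conditional mean given one common noise \cite{Pham}. Several conditional means appear together under overlapping information \cite{SWX}, and open-loop LQ control with general operator coefficients is studied in \cite{WYY}.

Our subject is the computational side of this theory. Wang \cite{Wang26}, building on \cite{LFAR,Wang25}, treats the two algebraic Riccati equations (AREs) of the infinite-horizon game by an increasing sequence of sign-definite subproblems. The method is put forward as a universal scheme for game-theoretic AREs, together with effective criteria for solvability. With one expectation, solvability is decidable in principle, because it is a finite semialgebraic condition. We ask which other families of averages admit a finite system of AREs or an effective criterion. The answers are as follows.

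\begin{itemize}
\item Finite decoupling: for $p$ commuting conditional expectations there is a triangular system of at most $2^p$ AREs. For every non-commuting pair with rational data there is a game with algebraic coefficients and transcendental value (Propositions \ref{commute} and \ref{theta}).
\item Undecidability: for three fixed noises, two of them nested, and a fixed state dimension, solvability of the game and convergence of the iteration are undecidable (Theorem \ref{main}). The weights are $\pm I$, the uncontrolled system is exponentially stable, and every subproblem of the iteration is solvable. If exponential stability is not assumed, the disturbance gain cannot be approximated within any factor (Corollary \ref{gain}).
\item The exact boundary: for games without diffusion coefficients, solvability is decidable for precisely those inclusion patterns in which each noise is incomparable with at most one other (Corollary \ref{boundary}). In this class, three noises are therefore needed.
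\end{itemize}

These negative results concern the enlarged model, not the one-expectation model of \cite{Wang26}. ``Stabilizing'' refers to $L^2$-asymptotic stability, and we make no claim about solutions with a uniform exponential decay rate. Decidability for two noises with diffusion coefficients is left open.

The closest results known to us are the undecidability of boundedness of matrix products \cite{BT} and of positivity of matrix product operators \cite{KGE,DCCWP}. They encode a computation in the order of the letters of a word. Conditional expectations act on Wiener chaos by tensor powers, which commute with permutations of the letters, so we encode integers by letter counts instead. Substituting counting operators into a Diophantine polynomial is a device from the theory of differential equations \cite{DL}. Here the work is to obtain such operators from three projections, with quantitative bounds. We also use a form of the linearization trick for unitaries \cite{Pisier}. Our boundary coincides with the known tame--wild boundary for the unitary classification of systems of subspaces \cite{BFKSY}, which suggested it.

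Section \ref{prelim} sets up the game and its Riccati system. Section \ref{results} contains the results and proofs, and Section \ref{numerics} gives two numerical examples.

\section{Preliminary}\label{prelim}

\subsection{Notation}

\begin{itemize}
\item $\N=\{0,1,2,\dots\}$. The \emph{size} of a point of $\N^9$ is the sum of its coordinates.
\item $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\succeq$, $\succ$ denote the usual order on symmetric matrices. Zeroth tensor powers are $\R$ for spaces and $1$ for operators.
\item $W=(w_1,\dots,w_r)^\top$ is a standard Brownian motion with augmented filtration $(\mathcal F_t)$. The space $\mathcal U_i$ consists of the progressively measurable $\R^{m_i}$-valued processes with $\E\int_0^\infty|u_i|^2dt<\infty$.
\item $\Delta_k(t)=\{0<t_1<\dots<t_k<t\}$, and $e_1,\dots,e_r$ is the standard basis of $\R^r$.
\end{itemize}

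\subsection{Mean-Field Linear-Quadratic Games with Several Common Noises}

Let $V_1,\dots,V_p$ be subspaces of $\R^r$, with orthogonal projections $\pi_1,\dots,\pi_p$. The $j$th \emph{common noise} is $\pi_jW$, and $\E_j$ is the conditional expectation given its path. For an $\mathcal F_t$-measurable variable, only the path up to time $t$ matters. Every coefficient of the game has the form
\[
\mathbf M=M_0+M_1\E_1+\dots+M_p\E_p
\]
with constant matrices $M_j$, which are symmetric in the case of $\mathbf Q$ and $\mathbf R$. With $u=(u_1,u_2)$, the state and payoff are
\begin{align}
dX&=(\mathbf AX+\mathbf Bu)\,dt+\sum_{l=1}^r(\mathbf C_lX+\mathbf D_lu)\,dw_l,\qquad X(0)=x\in\R^n,\label{sde}\\
J(x;u_1,u_2)&=\E\int_0^\infty\big(\langle\mathbf QX,X\rangle+2\langle\mathbf SX,u\rangle+\langle\mathbf Ru,u\rangle\big)dt.\notag
\end{align}
Player 1 maximizes and Player 2 minimizes. A pair in $\mathcal U_1\times\mathcal U_2$ is \emph{admissible} if $\E\int_0^\infty|X|^2dt<\infty$. The game of \cite{Wang26} is the case $p=1$, $V_1=\{0\}$.

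A game is \emph{rational} if its coefficient matrices and the $\pi_j$ are rational. It is \emph{drift-only} if all $\mathbf C_l$ and $\mathbf D_l$ vanish. The controls of a drift-only game are still random.

By the Wiener--It\^o expansion \cite{Janson}, each $\xi\in L^2(\mathcal F_t;\R^n)$ is a sum of iterated integrals with kernels
\[
\xi_k\in L^2\big(\Delta_k(t);(\R^r)^{\otimes k}\otimes\R^n\big),\qquad \E|\xi|^2=\sum_{k\ge0}\int_{\Delta_k(t)}|\xi_k|^2.
\]
Since $\E_j\int\langle\varphi,dW\rangle=\int\langle\pi_j\E_j\varphi,dW\rangle$, the operator $\E_j$ multiplies $\xi_k$ by $\pi_j^{\otimes k}$. Thus $\mathbf M$ acts on \emph{level} $k$ by the matrix
\[
M^{[k]}=I\otimes M_0+\sum_{j=1}^p\pi_j^{\otimes k}\otimes M_j.
\]
Conversely, any bounded sequence of level matrices defines a bounded operator that preserves $\mathcal F_t$-measurability. We denote it by the corresponding bold letter.

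Put $\iota_l(v\otimes z)=v\otimes e_l\otimes z$, $C^{[k]}=\sum_l\iota_lC_l^{[k]}$ and $D^{[k]}=\sum_l\iota_lD_l^{[k]}$. The Riccati system of the game, for symmetric matrices $P^{[k]}$ with $k\ge0$, is
\begin{equation}\label{are}
\begin{cases}
P^{[k]}A^{[k]}+A^{[k]\top}P^{[k]}+C^{[k]\top}P^{[k+1]}C^{[k]}+Q^{[k]}-\mathcal S_k^\top\mathcal R_k^{-1}\mathcal S_k=0,\\
(\mathcal R_k)_{11}\prec0,\qquad(\mathcal R_k)_{22}\succ0,
\end{cases}
\end{equation}
where
\[
\mathcal R_k=R^{[k]}+D^{[k]\top}P^{[k+1]}D^{[k]},\qquad
\mathcal S_k=S^{[k]}+B^{[k]\top}P^{[k]}+D^{[k]\top}P^{[k+1]}C^{[k]}.
\]
The associated gains are $K^{[k]}=-\mathcal R_k^{-1}\mathcal S_k$.

\begin{definition}\label{solvable}
A solution of \eqref{are} is \emph{stabilizing} if the sequences $P^{[k]}$ and $K^{[k]}$ are bounded and the feedback $u=\mathbf KX$ has two properties. It is admissible for every $x\in\R^n$, and it gives $\E|X(t)|^2\to0$ from every initial time $s$ and initial state in $L^2(\mathcal F_s;\R^n)$. The game is \emph{solvable} if \eqref{are} has a stabilizing solution with all $P^{[k]}\succeq0$.
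\end{definition}

\subsection{Some useful results}

\begin{lemma}\label{verify}
For a stabilizing solution, $\mathbf K=(\mathbf K_1,\mathbf K_2)$ is a closed-loop saddle point with value $\langle P^{[0]}x,x\rangle$. That is, an admissible pair satisfies $J\le\langle P^{[0]}x,x\rangle$ if $u_2=\mathbf K_2X$, and $J\ge\langle P^{[0]}x,x\rangle$ if $u_1=\mathbf K_1X$.
\end{lemma}

\begin{proof}
Let $X_k(t)$ and $u_k(t)$ be the kernels of $X(t)$ and $u(t)$. Set $b_k=A^{[k]}X_k+B^{[k]}u_k$ and $\sigma_k=C^{[k]}X_k+D^{[k]}u_k$. Comparing kernels in \eqref{sde} gives $X_0(t)=x+\int_0^tb_0\,ds$ and, for $k\ge1$,
\[
X_k(t)(t_1,\dots,t_k)=\sigma_{k-1}(t_k)(t_1,\dots,t_{k-1})+\int_{t_k}^tb_k(s)(t_1,\dots,t_k)\,ds.
\]
Consequently
\[
\E\langle\mathbf PX(T),X(T)\rangle=\langle P^{[0]}x,x\rangle+\int_0^T\sum_k\int_{\Delta_k(t)}\big(2\langle P^{[k]}X_k,b_k\rangle+\langle P^{[k+1]}\sigma_k,\sigma_k\rangle\big)\,dt.
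\]
Add the payoff up to $T$, use \eqref{are}, and let $T\to\infty$ along a sequence with $\E|X(T)|^2\to0$. With $v_k=u_k-K^{[k]}X_k$ we obtain
\[
J=\langle P^{[0]}x,x\rangle+\int_0^\infty\sum_k\int_{\Delta_k(t)}\langle\mathcal R_kv_k,v_k\rangle\,dt.
\]
The sign conditions in \eqref{are} give both inequalities.
\end{proof}

We use the following published results.
\begin{enumerate}
\item[(F1)] (Matiyasevich; see \cite{Jones}.) For some fixed $d$, no algorithm decides whether a polynomial $f\in\mathbb Z[z_1,\dots,z_9]$ of degree at most $d$ has a zero in $\N^9$.
\item[(F2)] (\cite{Bertrand,DNNS}.) The number $\sum_{k\ge0}\rho^{k^2}$ is transcendental for every algebraic $\rho\in(0,1)$.
\item[(F3)] (Tarski--Seidenberg; see \cite{BPR}.) First-order statements about the ordered field $\R$ with algebraic coefficients are decidable, and a number defined by such a formula is algebraic. A semialgebraic function of one variable has one-sided limits, possibly infinite.
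\item[(F4)] (\cite{Halmos}.) Two orthogonal projections on a Euclidean space split it orthogonally into common invariant lines and planes. On each plane they have the form
\begin{equation}\label{plane}
\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
\begin{pmatrix}\lambda&\sqrt{\lambda(1-\lambda)}\\ \sqrt{\lambda(1-\lambda)}&1-\lambda\end{pmatrix},\qquad0<\lambda<1.
\end{equation}
\item[(F5)] (\cite{Kreiss}.) On a family of matrices $F$ of fixed size, $\sup_{t\ge0}\|e^{tF}\|$ is bounded if and only if $\varkappa(F)=\sup_{\operatorname{Re}s>0}\operatorname{Re}s\,\|(sI-F)^{-1}\|$ is bounded.
\end{enumerate}

\section{The Main Results}\label{results}

\subsection{Structural Characteristics of the Riccati System}

We first record the case in which the usual decoupling survives. Suppose that the $\pi_j$ commute, and rotate $W$ so that they are diagonal. Let $\tau_l=\{j:\pi_je_l=e_l\}$. For $\tau\subseteq\{1,\dots,p\}$ write $M_\tau=M_0+\sum_{j\in\tau}M_j$.

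\begin{proposition}\label{commute}
If the $\pi_j$ commute, every solution $(P_\tau)$ of the $2^p$ equations of size $n\times n$
\[
P_\tau A_\tau+A_\tau^\top P_\tau+\sum_lC_{l,\tau}^\top P_{\tau\cap\tau_l}C_{l,\tau}+Q_\tau-\mathcal S_\tau^\top\mathcal R_\tau^{-1}\mathcal S_\tau=0,\qquad(\mathcal R_\tau)_{11}\prec0,\quad(\mathcal R_\tau)_{22}\succ0,
\]
gives a bounded solution of \eqref{are} with bounded gains. Here
\[
\mathcal R_\tau=R_\tau+\sum_lD_{l,\tau}^\top P_{\tau\cap\tau_l}D_{l,\tau},\qquad
\mathcal S_\tau=S_\tau+B_\tau^\top P_\tau+\sum_lD_{l,\tau}^\top P_{\tau\cap\tau_l}C_{l,\tau}.
\]
\end{proposition}

\begin{proof}
Assign to $e_{l_1}\otimes\dots\otimes e_{l_k}$ the type $\tau_{l_1}\cap\dots\cap\tau_{l_k}$, which is $\{1,\dots,p\}$ for $k=0$. On a basis tensor of type $\tau$, each $M^{[k]}$ acts as $M_\tau$, and $\iota_l$ changes the type to $\tau\cap\tau_l$. Let $P^{[k]}$ act there as $P_\tau$. Then \eqref{are} becomes the stated system.
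\end{proof}

The equation for $\tau$ involves only subsets of $\tau$, so the system is triangular. For $p=1$ and $V_1=\{0\}$ it is the system of \cite{LSY,Wang26}, with $P=P_\emptyset$ and $\hat P=P_{\{1\}}$. The next result shows that commutativity cannot be dropped.

\begin{proposition}\label{theta}
Suppose that $\pi_1$ and $\pi_2$ are rational and do not commute. There is a solvable game with $n=2$ and algebraic coefficients whose value at $x=(1,0)^\top$ is transcendental. Hence no finite system of polynomial equations and inequalities with algebraic coefficients determines this value.
\end{proposition}

\begin{proof}
By (F4) there are an algebraic $\rho\in(0,1)$ and algebraic unit vectors $v_j\in V_j$ with $\pi_1v_2=\rho v_1$ and $\pi_2v_1=\rho v_2$. For $X=(X',X'')^\top$ consider
\begin{equation}\label{thetagame}
\begin{aligned}
dX&=\Big(-\frac{X}{2\rho}+u_1+u_2\Big)dt+\begin{pmatrix}\E_1[X'']\,d\langle v_1,W\rangle\\ \E_2[X']\,d\langle v_2,W\rangle\end{pmatrix},\\
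J&=\E\int_0^\infty\big(\rho^{-1}|X|^2-|u_1|^2+|u_2|^2\big)dt.
\end{aligned}
\end{equation}
The quadratic terms in \eqref{are} cancel, leaving $P^{[k]}=I+\rho\,C^{[k]\top}P^{[k+1]}C^{[k]}$. Since $\|C^{[k]}\|\le1$, this has a unique bounded solution, which is positive definite.

The two feedbacks are $\pm\mathbf PX$ and cancel in the drift. The closed loop satisfies $\frac d{dt}\E|X|^2\le(1-\rho^{-1})\E|X|^2$, so the solution is stabilizing.

Let $\epsilon_1,\epsilon_2$ be the standard basis of the state space. Then
\[
C^{[k]}(v_1^{\otimes k}\otimes\epsilon_1)=\rho^k\,v_2^{\otimes(k+1)}\otimes\epsilon_2,
\]
and the same holds with the indices $1$ and $2$ exchanged. By Lemma \ref{verify}, the value is
\[
\sum_{k\ge0}\rho^k\,|C^{[k-1]}\cdots C^{[0]}\epsilon_1|^2=\sum_{k\ge0}\rho^{k+k(k-1)}=\sum_{k\ge0}\rho^{k^2}.
\]
Now apply (F2) and (F3).
\end{proof}

Infinitely many equations do not by themselves rule out an effective criterion. A \emph{pattern} is a partial order $\preccurlyeq$ on $\{1,\dots,p\}$. A game \emph{respects} it if $i\preccurlyeq j$ implies $V_i\subseteq V_j$.

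\begin{proposition}\label{decidable}
Suppose that each index is incomparable with at most one other. Then solvability is decidable for rational drift-only games that respect the pattern.
\end{proposition}

\begin{proof}
\textbf{Step 1. Reduction to blocks.} In a drift-only game the levels are uncoupled deterministic AREs. Put $F^{[k]}=A^{[k]}+B^{[k]}K^{[k]}$. The game is solvable if and only if the following two conditions hold:
\begin{itemize}
\item each level has a solution $P^{[k]}\succeq0$ of \eqref{are} with $F^{[k]}$ Hurwitz;
\item $\|P^{[k]}\|$, $\|K^{[k]}\|$ and $\sup_{t\ge0}\|e^{tF^{[k]}}\|$ are bounded in $k$.
\end{itemize}
Necessity of the last bound follows from the uniform boundedness principle. Sufficiency follows from dominated convergence.

A deterministic ARE has at most one solution with Hurwitz closed loop. If its coefficients split as an orthogonal direct sum, that solution is invariant under a change of sign on any summand, so it splits too. We may therefore test the two conditions on common invariant blocks of the $\pi_j^{\otimes k}$.

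\textbf{Step 2. The blocks.} If two indices are incomparable, every other index lies above both or below both. The pattern therefore consists of linearly ordered layers $\ell=1,\dots,q$ of one or two indices. Let $U_\ell,U_\ell'$ be the subspaces of layer $\ell$, taken equal for a singleton, with projections $\varpi_\ell,\varpi_\ell'$. Put
\[
\mathcal M_\ell=U_\ell^{\otimes k}\cap U_\ell'^{\otimes k}=(U_\ell\cap U_\ell')^{\otimes k},\qquad\mathcal N_\ell=U_\ell^{\otimes k}+U_\ell'^{\otimes k}.
\]
These spaces form a chain
\[
0=\mathcal N_0\subseteq\mathcal M_1\subseteq\mathcal N_1\subseteq\dots\subseteq\mathcal N_q\subseteq\mathcal M_{q+1}=(\R^r)^{\otimes k}.
\]
On $\mathcal M_\ell\ominus\mathcal N_{\ell-1}$, the layers below $\ell$ act as $0$ and the others as $I$. On $\mathcal N_\ell\ominus\mathcal M_\ell$, lower layers act as $0$ and higher layers as $I$. By (F4), the latter space splits into planes \eqref{plane} and lines on which layer $\ell$ acts as $(1,0)$ or $(0,1)$.

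\textbf{Step 3. The lines.} The multiplicity of each kind of line is $\dim\mathcal M_\ell-\dim\mathcal N_{\ell-1}$, or $(\operatorname{rank}\varpi_\ell)^k-(\operatorname{rank}\varpi_\ell'\varpi_\ell)^k$, or the latter with the projections exchanged. As a function of $k$, each is a linear combination of at most four geometric sequences. By the Vandermonde determinant, it vanishes identically if it vanishes for $k\le3$. Testing the levels $k\le3$ by (F3) thus covers all lines.

\textbf{Step 4. The planes.} Over all levels, the parameter $\lambda$ of layer $\ell$ runs through the set $\Lambda_\ell$ of nonempty products of eigenvalues of $\varpi_\ell\varpi_\ell'\varpi_\ell$ lying in $(0,1)$. If $\Lambda_\ell$ is empty, there is nothing to test. Otherwise it accumulates at $0$, and for each rational $\varepsilon>0$ we can list its finitely many elements in $[\varepsilon,1)$.

Let $\phi(\lambda)=\|P\|+\|K\|+\varkappa(F)$ if the block with parameter $\lambda$ satisfies the first condition of Step 1, and $\phi(\lambda)=\infty$ otherwise. This function is semialgebraic. By (F5), it remains to decide whether it is bounded on $\Lambda_\ell$.

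Use (F3) to decide whether $\phi(0+)$ is finite. If it is not, the game is unsolvable. If it is, find a rational $\varepsilon>0$ such that $\phi$ is bounded on $(0,\varepsilon)$, and test the finitely many remaining elements of $\Lambda_\ell$.
\end{proof}

\subsection{Encoding Diophantine Equations by Three Common Noises}

From now on $r=45$. Label the components of $W$ as $w_{a,1},\dots,w_{a,5}$ for $a=1,\dots,9$. The three common noises are generated by
\begin{equation}\label{noises}
\begin{aligned}
W^1&=(w_{a,1},\ w_{a,2})_{a\le9},\\
W^2&=(w_{a,1}+w_{a,3}+10a\,w_{a,5},\ \ w_{a,2}+2w_{a,4}+10a\,w_{a,5})_{a\le9},\\
W^3&=\big(W^2,\ (w_{a,5})_{a\le9}\big).
\end{aligned}
\end{equation}
Thus $V_j$ is spanned by the coefficient vectors of $W^j$, and $V_2\subset V_3$.

For $j=2,3$, let $T_j$ be the restriction of $\pi_1\pi_j\pi_1$ to $V_1=(\R^2)^9$. The projection onto the row space of a matrix $[\,I\ \ \Sigma\,]$ has upper left block $(I+\Sigma\Sigma^\top)^{-1}$. On the $a$th copy of $\R^2$ this gives
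\[
T_3^{-1}=\begin{pmatrix}2&0\\0&5\end{pmatrix},\qquad T_2^{-1}=T_3^{-1}+100a^2\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
In that copy take the basis $g_a=(1,-1)^\top$, $h_a=(5,2)^\top$. Put $\mu_a=1+70a^2$ for $0\le a\le9$. Direct calculation shows that
\begin{equation}\label{letters}
T_3T_2^{-1}g_a=g_a,\quad T_3T_2^{-1}h_a=\mu_ah_a,\quad T_3g_a=\tfrac27g_a+\tfrac3{70}h_a,\quad T_3h_a=\tfrac37g_a+\tfrac{29}{70}h_a.
\end{equation}
Tensor products of $k$ letters $g_a,h_a$ are called \emph{words}. They form a basis of $\mathcal H_k=V_1^{\otimes k}$. The matrix with columns $g_a,h_a$ has condition number less than $5$, so
\begin{equation}\label{cond}
\|Z\|\le5^k\max|\operatorname{Spec}Z|\qquad\text{whenever $Z$ is diagonal in the word basis.}
\end{equation}

A word is \emph{pure} if it has no letter $h$. Let $\Pi_0$ be the projection onto the span of the pure words, along the other words. For $a\ge1$, let $\Pi_a$ be the analogous projection for the words with exactly one letter $h$, that letter being $h_a$.

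Below, a \emph{polynomial map} is a matrix whose entries are noncommutative polynomials in $T_2^{\otimes k}$ and $T_3^{\otimes k}$, with rational coefficients independent of $k$. It acts linearly on tuples of vectors from $\mathcal H_k$.

\begin{definition}
Let $Z$ be an operator given on every $\mathcal H_k$. An \emph{encoding} of $Z$ consists of a polynomial map $F(x,y,w)$ and an integer $c\ge1$. Here $x,y\in\mathcal H_k$, and $w$ is a tuple of fixed length. For every $k$ we require $\|Z\|\le c^{k+1}$ and:
\begin{enumerate}
\item[(E1)] $|y-Zx|\le c^{k+1}|F(x,y,w)|$ for all $x,y,w$;
\item[(E2)] for each $x$ there is $w$ with $F(x,Zx,w)=0$ and $|w|\le c^{k+1}|x|$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{encode}
Rational scalars, $T_3^{\otimes k}$ and $\Pi_0,\dots,\Pi_9$ have encodings. From encodings of $Z$ and $Z'$ one can compute encodings of $Z+Z'$ and $Z'Z$.
\end{lemma}

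\begin{proof}
For a scalar or for $T_3^{\otimes k}$, take $F=y-Zx$. Given encodings $(F,c)$ and $(F',c')$, encode the sum and the product by
\[
\big(F(x,v,w),\,F'(x,y-v,w')\big)\qquad\text{and}\qquad\big(F(x,v,w),\,F'(v,y,w')\big),
\]
with auxiliary tuple $(v,w,w')$ and constant $2cc'$. Then (E1) follows from the triangle inequality, and (E2) follows on taking $v=Zx$.

It remains to treat $\Pi_a$. By \eqref{letters}, the operator $\Theta=(T_3T_2^{-1})^{\otimes k}$ multiplies a word by the product of the numbers $\mu_b$ over its letters $h_b$. A product of two or more of $\mu_1,\dots,\mu_9$ either equals $71^2=1+70\cdot72$ or exceeds $\mu_9=5671$, so it is none of the $\mu_a$. Hence $\Pi_a$ is the spectral projection of $\Theta$ at $\mu_a$, for $0\le a\le9$.

Let $\Omega$ invert $\Theta-\mu_aI$ on $\ker\Pi_a$ and vanish on the range of $\Pi_a$. The spectrum of $\Theta$ consists of integers, so \eqref{cond} gives $\|\Omega\|\le5^k$. Set
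\[
U=T_3^{\otimes k}-\mu_aT_2^{\otimes k}=(\Theta-\mu_aI)T_2^{\otimes k},
\]
and define, with auxiliary tuple $(v,w)$,
\[
F=(r_1,r_2,r_3)=\big(y-T_2^{\otimes k}v,\ \ Uv,\ \ x-y-Uw\big).
\]
Since $\Pi_aU=0$ and $\Omega U=(I-\Pi_a)T_2^{\otimes k}$,
\[
y-\Pi_ax=(I-\Pi_a)r_1+\Omega r_2-\Pi_ar_3.
\]
This proves (E1). For (E2), take $v=(T_2^{-1})^{\otimes k}\Pi_ax$ and $w=(T_2^{-1})^{\otimes k}\Omega x$. As $\|T_2^{-1}\|\le16205$, the constant $c=10^5$ suffices.
\end{proof}

\begin{lemma}\label{form}
Let $d\ge1$. From a nonzero $f\in\mathbb Z[z_1,\dots,z_9]$ of degree at most $d$, one can compute a symmetric polynomial map $\Phi$ and a rational $\delta\in(0,1)$ such that, on every level $k$:
\begin{enumerate}
\item[(i)] $\Phi\succeq-2^{-k}I$;
\item[(ii)] if $f$ has no zero of size $k$ in $\N^9$, then $\Phi\succeq\delta^{k+1}I$;
\item[(iii)] if $f$ has such a zero, then $\Phi$ has a negative eigenvalue.
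\end{enumerate}
The degree of $\Phi$ and its number of rows are bounded in terms of $d$.
\end{lemma}

\begin{proof}
\textbf{Step 1. Counting letters.} Define
\[
Z_0=\Pi_0T_3^{\otimes k}\Pi_0T_3^{\otimes k}\Pi_0,\qquad Z_a=\tfrac{40}9\,\Pi_0T_3^{\otimes k}\Pi_aT_3^{\otimes k}\Pi_0\quad(1\le a\le9).
\]
These operators annihilate all words that are not pure. Take a pure word in which $g_a$ occurs $N_a$ times. By \eqref{letters}, $Z_0$ multiplies it by $(2/7)^{2k}$. Under $Z_a$, one of the $N_a$ letters $g_a$ is changed to $h_a$ and back, so the word is multiplied by
\[
\tfrac{40}9\,N_a\cdot\tfrac3{70}\cdot\tfrac37\cdot(2/7)^{2k-2}=(2/7)^{2k}N_a.
\]

Let $b$ be the largest absolute value of a coefficient of $f$, and let $\tilde f(z_0,z)=z_0^df(z/z_0)$. Put
\[
G=b^{-1}\tilde f(Z_0,Z_1,\dots,Z_9)+I-\Pi_0.
\]
This operator is diagonal in the word basis. Its eigenvalue is $b^{-1}(2/7)^{2dk}f(N_1,\dots,N_9)$ on a pure word and $1$ on every other word. Thus $G$ is singular on level $k$ exactly when $f$ has a zero of size $k$. Otherwise, as $f$ takes integer values, \eqref{cond} gives
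\begin{equation}\label{inverse}
\|G^{-1}\|\le b\,(5\cdot13^d)^k.
\end{equation}
Lemma \ref{encode} provides an encoding $(F,c)$ of $G$. The coefficients of $b^{-1}\tilde f$ lie in $[-1,1]$, so $c$ and the dimensions and degree of $F$ are bounded in terms of $d$.

\textbf{Step 2. The quadratic form.} Let $H=\frac12T_3^{\otimes k}$, so that $5^{-k-1}I\preceq H\preceq2^{-k-1}I$. Put $c_1=10\cdot13^dc$. Take the least integers $m,m'$ with $2^m\ge2c_1$ and $2^{m'}>5^mc$. Let $\Phi$ be the matrix of the form
\[
\mathsf q(x,y,w)=|y|^2+|F(x,y,w)|^2+b^{-2}\big(|H^{m'}w|^2-|H^mx|^2\big).
\]
Property (i) is immediate.

Suppose that $f$ has no zero of size $k$, and write $s^2=|y|^2+|F|^2$. By (E1) and \eqref{inverse}, $|x|\le b\,c_1^{k+1}s$. Hence $b^{-2}|H^mx|^2\le s^2/4$, and
\[
\mathsf q\ge\tfrac14|y|^2+\tfrac12b^{-2}c_1^{-2(k+1)}|x|^2+b^{-2}5^{-2m'(k+1)}|w|^2.
\]
This gives (ii) with a computable $\delta$.

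Suppose that $f$ has a zero of size $k$. Take $0\ne x\in\ker G$, $y=0$, and $w$ from (E2). Then
\[
b^2\mathsf q\le\Big((2^{-m'}c)^{2(k+1)}-5^{-2m(k+1)}\Big)|x|^2<0,
\]
which gives (iii).
\end{proof}

The coefficients of a game must be affine in the $\E_j$, so we now remove the products.

\begin{proposition}\label{pencil}
For every $d\ge1$ there is an $n$ with the following property. From a nonzero $f\in\mathbb Z[z_1,\dots,z_9]$ of degree at most $d$, one can compute a rational $\delta\in(0,1)$ and symmetric rational $n\times n$ matrices $L_0,\dots,L_3$ with $\sum_j\|L_j\|\le\frac12$. The coefficient $\mathbf L=L_0+\sum_{j=1}^3L_j\E_j$ satisfies, for every $k$:
\begin{enumerate}
\item[(i)] $L^{[k]}\succeq-2^{-k}I$;
\item[(ii)] if $f$ has no zero of size $k$ in $\N^9$, then $L^{[k]}\succeq\delta^{k+1}I$;
\item[(iii)] if $f$ has such a zero, then $L^{[k]}$ has an eigenvector $v$ with negative eigenvalue and $(\pi_1^{\otimes k}\otimes I)v\ne0$.
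\end{enumerate}
\end{proposition}

\begin{proof}
Extend $\Phi$ from $\mathcal H_k$ to $(\R^r)^{\otimes k}$ by the identity on the orthogonal complement. The extension $\tilde\Phi$ is a matrix of polynomials in the three projections $\pi_j^{\otimes k}$, and hence in the orthogonal involutions $O_j=2\pi_j^{\otimes k}-I$.

The quadratic form of $\tilde\Phi$ at a tuple $z$ is a form with constant coefficients plus finitely many terms $\kappa\langle z_\beta,Oz_\alpha\rangle$. Here $\kappa\ne0$ is rational and $O=O_{j_\ell}\cdots O_{j_1}$ with $\ell\ge1$. For each such term put $\eta_0=-\operatorname{sgn}(\kappa)z_\alpha$ and $\eta_\ell=z_\beta$. Then
\begin{align*}
\kappa\langle z_\beta,Oz_\alpha\rangle&=\tfrac{|\kappa|}2\big(|\eta_\ell-O\eta_0|^2-|z_\alpha|^2-|z_\beta|^2\big),\\
|\eta_\ell-O\eta_0|^2&=\ell\min_{\eta_1,\dots,\eta_{\ell-1}}\sum_{i=1}^\ell|\eta_i-O_{j_i}\eta_{i-1}|^2.
\end{align*}
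For the second identity, substitute $\eta_i=O_{j_i}\cdots O_{j_1}\tilde\eta_i$. The sum becomes $\sum_i|\tilde\eta_i-\tilde\eta_{i-1}|^2$, which is minimized by linear interpolation. Each minimizing $\eta_i$ has norm at most $|z|$. Moreover, the sum exceeds its minimum by at least $\ell^{-2}$ times the squared distance to the minimizer.

Drop the minima and treat the intermediate vectors of all terms as new variables $\eta$. Each summand equals $|\eta_i|^2+|\eta_{i-1}|^2-2\langle\eta_i,O_{j_i}\eta_{i-1}\rangle$. The resulting form $\mathsf l(z,\eta)$ is therefore affine in the three projections. If $\eta(z)$ denotes the minimizer, then
\[
\mathsf l(z,\eta)\ge\langle\tilde\Phi z,z\rangle+c_2|\eta-\eta(z)|^2,\qquad|\eta(z)|\le c_3|z|,
\]
with equality in the first relation at $\eta=\eta(z)$. The constants $c_2,c_3>0$ are computable and independent of $k$.

So the three properties of Lemma \ref{form} pass to $\mathsf l$, with a smaller $\delta$. If $\pi_1^{\otimes k}$ annihilates every component of $z$, then $\mathsf l\ge|z|^2\ge0$. This proves the last assertion of (iii).

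The number of variables is bounded in terms of $d$. Add the squares of new variables until it equals this bound $n$. Finally, multiply $\mathsf l$ and $\delta$ by a small positive rational number to obtain $\sum_j\|L_j\|\le\frac12$.
\end{proof}

\subsection{Solvability and Convergence of the Iterative Sequence}

With $\mathbf L$ from Proposition \ref{pencil}, consider the game
\begin{equation}\label{game}
dX=\Big(-X-\mathbf LX+\tfrac54u_1+\tfrac34u_2\Big)dt,\qquad J=\E\int_0^\infty\big(|X|^2-|u_1|^2+|u_2|^2\big)dt.
\end{equation}
Since $\mathbf A=-I-\mathbf L\preceq-\frac12I$, all control pairs are admissible. On each level, with the superscript $[k]$ omitted, \eqref{are} reads
\[
\mathcal G(P):=PA+AP+I+P^2=0.
\]
For drift-only games the iteration of \cite{Wang26} is that of \cite{LFAR}. Applied on each level, it starts from $P^{(0)}=0$ and sets $P^{(i+1)}=P^{(i)}+Z^{(i)}$, where $Z^{(i)}$ is the stabilizing solution of
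\begin{equation}\label{iteration}
Z(A+P^{(i)})+(A+P^{(i)})Z+\mathcal G(P^{(i)})-\tfrac9{16}Z^2=0.
\end{equation}

\begin{theorem}\label{main}
For the game \eqref{game} with the noises \eqref{noises}, every subproblem \eqref{iteration} has a stabilizing solution on every level, and the iterates increase. Moreover:
\begin{enumerate}
\item[(a)] If $f$ has no zero in $\N^9$, the game is solvable and has a closed-loop saddle point, and $\sup_{u_1}\inf_{u_2}J<\infty$. The iterates stay below $I$ and converge to the stabilizing solution, uniformly in $k$.
\item[(b)] If $f$ has a zero in $\N^9$, then \eqref{are} has no symmetric solution, the iterates are unbounded, and $\sup_{u_1}\inf_{u_2}J=+\infty$ for every $x$.
\end{enumerate}
Consequently, for some fixed $n$, no algorithm with input $L_0,\dots,L_3$ decides solvability, finiteness of $\sup\inf J$, or convergence of the iteration. Nor is there a computable function of the input that bounds, in case (b), the first index $i$ with $\|\mathbf P^{(i)}\|>1$.
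\end{theorem}

\begin{proof}
\textbf{Step 1. The iteration.} Each level matrix $A$ is symmetric, so the iteration acts separately on its eigenspaces. For an eigenvalue $-a$, with $a\in[\frac12,\frac32]$, put $\psi(p)=p^2-2ap+1$. The scalar iteration is
\begin{equation}\label{scalar}
p_0=0,\qquad p_{i+1}=p_i+z_i,\qquad\tfrac9{16}z_i^2+2(a-p_i)z_i=\psi(p_i).
\end{equation}
If $\psi(p_i)>0$, this quadratic has exactly one positive root, which is the stabilizing one. Then $\psi>0$ on $[p_i,p_{i+1}]$, and $\psi(p_{i+1})=\frac{25}{16}z_i^2$. Since $\psi(0)=1$, the sequence is well defined and increasing.

For $a\ge1$, the sequence stays below the smaller root $a-\sqrt{a^2-1}\le1$ of $\psi$. Hence $z_i\to0$, and $p_i$ converges to that root. By Dini's theorem the convergence is uniform for $a\in[1,\frac32]$. For $a<1$, we have $\frac{25}{16}z_i^2\ge1-a^2>0$, so $p_i\to\infty$.

\textbf{Step 2. Proof of (a).} By Proposition \ref{pencil}(ii), $L\succ0$ on every level. The limit of the iteration is
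\[
P=I+L-(2L+L^2)^{1/2},\qquad0\prec P\prec I.
\]
The closed-loop matrix $A+P=-(2L+L^2)^{1/2}$ is negative definite on every level. A deterministic initial state stays on level $0$ and decays exponentially. For a square-integrable initial state, $\E|X(t)|^2\to0$ by dominated convergence.

Thus the game is solvable. Lemma \ref{verify} gives the saddle point. The reply $u_2=-\frac34\mathbf PX$ is admissible against every $u_1$, because $\mathbf A-\frac9{16}\mathbf P\preceq-I$. Hence $\sup\inf J\le\langle P^{[0]}x,x\rangle$.

\textbf{Step 3. Proof of (b).} By Proposition \ref{pencil}(iii), some level $k$ has a unit vector $v$ with $Av=-av$ and $\frac12\le a<1$. For every symmetric $P$,
\[
\langle\mathcal G(P)v,v\rangle=|(P+A)v|^2+1-a^2>0.
\]
So there is no solution, and the iterates are unbounded by Step 1.

Let $\xi\in L^2(\mathcal F_1;\R^n)$ be the iterated integral with constant kernel $v$ on $\Delta_k(1)$, normalized so that $\E|\xi|^2=1$. Then $\mathbf A\xi=-a\xi$. Take $u_1(t)=\varphi(t)\xi$ with $0\ne\varphi\in C_c^1(1,\infty)$, and any $u_2\in\mathcal U_2$. Put $\chi=\E\langle X,\xi\rangle$ and $\zeta=\E\langle u_2,\xi\rangle$.

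Since $\mathbf A$ is self-adjoint, $\dot\chi=-a\chi+\frac54\varphi+\frac34\zeta$. Write $\|\cdot\|_2$ for the norm of $L^2(0,\infty)$. Multiplying by $\varphi$ and integrating by parts gives
\[
\tfrac54\|\varphi\|_2^2=\int_0^\infty\big(\chi(a\varphi-\dot\varphi)-\tfrac34\zeta\varphi\big)dt
\le\big(\|\chi\|_2^2+\|\zeta\|_2^2\big)^{1/2}\Big(\big(a^2+\tfrac9{16}\big)\|\varphi\|_2^2+\|\dot\varphi\|_2^2\Big)^{1/2}.
\]
Therefore
\[
J\ge\|\chi\|_2^2+\|\zeta\|_2^2-\|\varphi\|_2^2\ge\|\varphi\|_2^2\left(\frac{25/16}{a^2+9/16+\|\dot\varphi\|_2^2/\|\varphi\|_2^2}-1\right).
\]
Choose $\varphi$ with $\|\dot\varphi\|_2^2<(1-a^2)\|\varphi\|_2^2$. The bracket is then positive and independent of $u_2$. Scaling $\varphi$ makes the bound arbitrarily large.

\textbf{Step 4. Undecidability.} Fix $d$ as in (F1) and $n$ as in Proposition \ref{pencil}. By (a) and (b), an algorithm for any of the three questions would contradict (F1).

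Suppose finally that a computable bound $N$ existed. The function $a\mapsto p_N(a)$ is continuous, semialgebraic and less than $1$ on $[1,\frac32]$. By (F3) we can compute $k_0\ge1$ such that $p_N<1$ on $[1-2^{-k_0},\frac32]$. In case (b), some $L^{[k]}$ must then have an eigenvalue below $-2^{-k_0}$. By Proposition \ref{pencil}(i) and (ii), $f$ has a zero of size $k<k_0$. A finite search would thus decide whether $f$ has a zero, again contradicting (F1).
\end{proof}

\begin{corollary}\label{boundary}
Fix a pattern. Solvability of the rational drift-only games that respect it is decidable if and only if each index is incomparable with at most one other.
\end{corollary}

\begin{proof}
One direction is Proposition \ref{decidable}. For the other, suppose that $i_1$ is incomparable with two distinct indices $i_2,i_3$, labelled so that $i_3\not\preccurlyeq i_2$. Assign to each index $i$ the sum of those subspaces $V_j$ from \eqref{noises} for which $i_j\preccurlyeq i$. This assignment respects the pattern. Since $V_2\subset V_3$, it gives $V_j$ to $i_j$ for $j=1,2,3$. Hence the class contains all the games \eqref{game}.
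\end{proof}

Theorem \ref{main} concerns an exact threshold. If the uncontrolled system need not be exponentially stable, the same construction gives an infinite gap. Define the \emph{gain} as the infimum of the $\gamma>0$ such that
\[
\E\int_0^\infty|\text{state}|^2dt\le\gamma^2\,\E\int_0^\infty|u_1|^2dt\qquad\text{for all }u_1\in\mathcal U_1,
\]
with zero initial state and $u_2=0$.

\begin{corollary}\label{gain}
For rational drift-only systems with the noises \eqref{noises}, no algorithm distinguishes gain at most $1$ from infinite gain.
\end{corollary}

\begin{proof}
Take $\mathbf L$ and $\delta$ from Proposition \ref{pencil}. Choose $m$ with $2^{-m}\le\delta$, and put $\varepsilon=\delta/(2m+2)$. Consider the state $(Y_0,\dots,Y_{2m},X)$ with
\[
\dot Y_0=-Y_0+\varepsilon\,\E_1u_1,\qquad\dot Y_i=-Y_i+\E_{j(i)}Y_{i-1},\qquad\dot X=-\mathbf LX+Y_{2m},
\]
where $j(i)=3$ for odd $i$ and $j(i)=1$ for even $i$.

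Each kernel solves a time-invariant linear ODE from zero initial data. The transfer function to each $Y_i$ has $H^\infty$ norm at most $\varepsilon$. On level $k$, the transfer function to $X$ is
\[
\varepsilon\,(s+1)^{-2m-1}\,(sI+L^{[k]})^{-1}\Big(\big((\pi_1\pi_3\pi_1)^m\big)^{\otimes k}\otimes I\Big).
\]
If $f$ has no zero, its $H^\infty$ norm is at most $\varepsilon\delta^{-k-1}2^{-mk}\le\varepsilon/\delta$. The gain is then at most $1$.

If $f$ has a zero, pair this transfer function with the eigenvector in Proposition \ref{pencil}(iii). Since $T_3$ is invertible on $V_1$, the result is nonzero and has a pole in the open right half-plane. The gain is then infinite. Now apply (F1).
\end{proof}

\section{Numerical Examples}\label{numerics}

\textbf{Two noises.} In \eqref{thetagame}, take the scalar common noises $w_1$ and $\frac35w_1+\frac45w_2$. Then $\rho=\frac35$, and all data are rational. The value at $(1,0)^\top$ is the transcendental number
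\[
\sum_{k\ge0}(3/5)^{k^2}=1+0.6+0.1296+0.010077696+\dots=1.73996266\ldots
\]

\textbf{Three noises.} Apply Proposition \ref{pencil} to $f=z_1^2-61(z_2+1)^2-1$. The least positive solution of this Pell equation is $z_1=1766319049$, $z_2+1=226153980$. So the game \eqref{game} is unsolvable, although the ARE of every level $k<1992473028$ has a positive definite stabilizing solution.

A test on the residual does not reveal the failure. By Proposition \ref{pencil}, every $a$ in \eqref{scalar} is at least $1-2^{-10^9}$. Note that $(a-p)^2=\psi(p)+a^2-1$. We claim that
\[
a-p_i\ge0.9999\sqrt{\psi(p_i)}\qquad(i\le18).
\]
By \eqref{scalar}, this inequality implies $z_i\le0.445\sqrt{\psi(p_i)}$, and hence $p_{i+1}<a$ and $\psi(p_{i+1})\le0.31\,\psi(p_i)$. For $a\ge1$ the claim is immediate. For $a<1$ it follows by induction, because then $z_i\ge\frac49\sqrt{\psi(p_i)}$, so $\psi(p_i)\ge(25/81)^i$ far exceeds $1-a^2$.

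After $18$ iterations, the residual therefore satisfies $\|\mathcal G(P^{(18)})\|\le0.31^{18}<10^{-9}$ on all levels at once. Nevertheless, the Riccati system has no solution, and the maximizer can force an arbitrarily large payoff.

\end{document}
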